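# Where the Tail Starts: The Optimal Threshold without a Power Law for the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimates of extreme quantiles of heavy tailed data rest on the Hill estimator, and hence on a choice of threshold. Danielsson and de Vries showed that a subsample bootstrap finds the threshold with the least mean squared error when the bias decays like a power. This paper removes the power law. The data are i.i.d., and the increments of the bias are assumed to be asymptotic to those of a function from a Hardy field. The second order parameter may lie anywhere in $[-\infty,0]$. A single modified subsample bootstrap estimates the optimal number of order statistics with a relative error that tends to zero almost surely, provided the bias decays at least as fast as the reciprocal of some iterated logarithm. This covers the original model and every heavy tailed logarithmico-exponential density whose tail is not exactly Pareto. The decay condition is sharp. Under any slower Hardy field bound on the bias, no estimator gets even the order of magnitude right for all such tails.

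## 1 Introduction

Reinsurance premiums and capital requirements depend on losses of a size that has rarely or never been observed. For heavy tailed data such losses are assessed by fitting a Pareto tail to the $m$ largest of $n$ observations, usually with the estimator of Hill (1975). A small $m$ gives a noisy estimate and a large $m$ a biased one. The number $\bar m_n$ that minimizes the mean squared error (MSE) depends on the unknown distribution $F$. The problem is to find a statistic $\hat m_n$ with $\hat m_n/\bar m_n\to1$.

The known solutions are built on the model of Hall (1982),
$$1-F(x)=c_1x^{-\alpha}\left[1+c_2x^{-\beta}+o(x^{-\beta})\right],\qquad c_1,\alpha,\beta>0,\quad c_2\ne0, \tag{1}$$
whose second order parameter is $\rho=-\beta/\alpha$. Hall and Welsh (1985) and Hall (1990) needed prior information on $\rho$. Danielsson and de Vries (1998, Theorems 7 and 9) dispensed with it by bootstrapping a control variate at two subsample sizes. They obtained $\hat m_n/\bar m_n\to1$ in probability under the density version of (1). Danielsson, de Haan, Peng and de Vries (2001) treat the subsample step under the general second order condition with $\rho<0$, but their passage to the full sample again uses a pure power. Variants are given by Draisma, de Haan, Peng and Pereira (1999) and Gomes and Oliveira (2001). Drees and Kaufmann (1998) obtain consistency under (1) by a sequential rule, and show in a wider setting that the resulting Hill estimator is asymptotically efficient.

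A second line of work bounds the error of an adaptive tail index estimator under weak conditions, up to constant or slowly growing factors. See Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015), and Lederer, Sabourin and Taheri (2025). These methods do not aim at $\bar m_n$ itself. Belzile and Davison (2026) survey the field.

Simple operations lead out of model (1). The product of two i.i.d. Pareto variables has $\rho=0$. Danielsson and de Vries simulate this log Pareto law but leave it out of their theory. The product of a Pareto variable and an independent lognormal one has $\rho=-\infty$. To our knowledge, no published rule has been shown to estimate $\bar m_n$ consistently in such cases as well as under (1).

In this paper we give such a rule, and we determine how slow a bias can be accommodated. The power law is replaced by a qualitative condition that rules out oscillation, expressed through Hardy fields. If the bias is bounded by a multiple of the reciprocal of an iterated logarithm, of unknown order, then $\hat m_n/\bar m_n\to1$ almost surely. Here $\bar m_n$ minimizes the exact MSE over a small fixed fraction of the sample. Conversely, under a Hardy field bound that is slower than all of these, no estimator stays within a bounded factor of $\bar m_n$ for all tails in the class.

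The procedure differs from that of Danielsson and de Vries, but borrows from it and from others. The bootstrap criterion is that of Hall (1990). The combination of two subsample sizes is due to Danielsson and de Vries. The use of a first crossing time comes from Drees and Kaufmann (1998).

## 2 Theory

Subsection 2.1 describes the class of tails, and subsection 2.2 constructs a benchmark estimator of the tail index. The optimal threshold is identified in subsection 2.3 and estimated in subsection 2.4. Subsection 2.5 contains the converse. Proofs that are not given in the text are in Appendix A.

### 2.1 Regular Variation and Tame Tails

Let $X_1,X_2,\dots$ be i.i.d., with $1-F$ regularly varying with index $-\alpha<0$. Put $\gamma=1/\alpha$. Only the upper tail matters, so we replace $X_i$ by $\max(X_i,1)$. With descending order statistics $X_{(i)}$, the Hill estimator is
$$H_m=\frac1m\sum_{i=1}^m\log\frac{X_{(i)}}{X_{(m+1)}}.$$
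Let $H^{(2)}_m$ be the average of the squares of the same terms. The letters $c,C$ denote positive constants that may depend on $F$.

Put $h(u)=\log F^{\leftarrow}(1-e^{-u})$ for $u>0$. We may write $X_i=\exp h(E_i)$ with i.i.d. standard exponential $E_i$. Regular variation means that $h(u+v)-h(u)\to\gamma v$ as $u\to\infty$. Since $h$ is non-negative and monotone,
$$0\le h(u+v)-h(u)\le C(1+v),\qquad u>0,\ v\ge0. \tag{2}$$
Let $\mu(u)$ and $\sigma^2(u)$ be the mean and variance of $h(u+E_1)-h(u)$. By (2) they are bounded, and they tend to $\gamma$ and $\gamma^2$. The *bias function* is $b(u)=\mu(u)-\gamma$.

Let $T_{N,m}$ be the $(m+1)$-th largest of $N$ standard exponentials. Given $T_{N,m}$, the $m$ excesses over it form a standard exponential sample. Hence the exact MSE of $H_m$ at sample size $N$ is
$$\mathrm{MSE}_N(m)=\frac1m\,\mathrm E\,\sigma^2(T_{N,m})+\mathrm E\,b(T_{N,m})^2. \tag{3}$$
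The binomial Chernoff bounds and the beta law of $e^{-T_{N,m}}$ give
$$\mathrm P\{|T_{N,m}-\log(N/m)|>\eta\}\le2e^{-m\eta^2/3}\quad(0<\eta\le1),\qquad \mathrm E\,e^{T_{N,m}}=N/m. \tag{4}$$

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. A function is *hardian* if its germ lies in some Hardy field. Let $\ell_0(u)=\max(1,u)$ and $\ell_{i+1}=\max(1,\log\ell_i)$. We use four standard facts; see Rosenlicht (1983) and Aschenbrenner, van den Dries and van der Hoeven (2024).

* **(H1)** Every Hardy field lies in one that contains $\mathbb R$ and is closed under $\exp$, $\log$ of positive elements, and integration. We always work in such a field. Its members are eventually monotone and have limits in $[-\infty,\infty]$. In particular the limit needed for l'Hôpital's rule always exists.
* **(H2)** If $g\to\infty$ lies in a Hardy field $\mathcal H$, then $\{f\circ g^{-1}:f\in\mathcal H\}$ is a Hardy field.
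* **(H3)** If $f$ is hardian with a finite limit, then $uf'(u)\to0$. This is l'Hôpital's rule for $f/\log u$.
* **(H4)** The *logarithmico-exponential* functions are built from the identity and constants by field operations, $\exp$ and $\log$. They form a Hardy field, and any of them that tends to zero is $O(1/\ell_q)$ for some $q$ (Hardy 1912).

**Definition 1** *The distribution $F$ is* tame *if there are a positive hardian $B\to0$ and a sign $\varsigma\in\{-1,1\}$ such that*
$$\frac{b(u)-b(u+v)}{B(u)-B(u+v)}\to\varsigma\qquad\text{as }u\to\infty, \tag{5}$$
*uniformly for $v$ in compact subsets of $(0,\infty)$. Its second order parameter is $\rho=\lim B'/B\in[-\infty,0]$. It has* finite depth *if $B=O(1/\ell_q)$ for some $q$.*

Finite depth is automatic if $\rho<0$. No density is required, and $B$, $\varsigma$, $\rho$ and $q$ are all unknown.

**Lemma 1** *(i) Suppose that $[h(u+v)-h(u)-\gamma v]/A(e^u)\to(e^{\rho v}-1)/\rho$ for all $v$, where $-\infty<\rho<0$ and $A$ is asymptotic to a hardian function. Then $F$ is tame of finite depth. This includes model (1).*

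*(ii) If $1-F$ is hardian and not eventually of the form $cx^{-\alpha}$, then $F$ is tame. If moreover $1-F$ or its density is logarithmico-exponential for large $x$, then $F$ has finite depth.*

For a tame $F$ define
$$D=-(B^2)',\qquad d(u)=B(u)-B(u+\log2),\qquad\Lambda(u)=\prod_{i\ge0}\ell_i(u).$$
For each $u$ only finitely many factors of $\Lambda(u)$ differ from one.

**Lemma 2** *Let $F$ be tame.*

*(i) We have $b\sim\varsigma B$, $B''/B'\to\rho$ and $D'/D\to2\rho$. Eventually $B$ is decreasing and convex, with $B/u^2\le|B'|\le1$ and $B\le Cu^2d$.*

*(ii) Let $F$ have finite depth. Then $\Lambda d\to0$. If $u,\tilde u\to\infty$ and $\Lambda(\tilde u)d(\tilde u)\sim2\Lambda(u)d(u)$, then $B(\tilde u)\sim2B(u)$.*

### 2.2 A Benchmark Tail Index Estimator

A bootstrap of the MSE needs a stand-in for $\gamma$. Danielsson and de Vries subtract a second estimator at the same threshold. The leading bias of that difference is $\rho/(1-\rho)$ times the bias of the Hill estimator, so it disappears at $\rho=0$. We estimate $\gamma$ directly, with an error of smaller order than the bias.

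The bias cannot be observed, but its increment $d$ can. Lemma 2(ii) says that the bias doubles when the weighted increment $\Lambda d$ doubles. Two Hill estimators whose biases have ratio two can then be combined so that the bias cancels. The cancellation is Richardson extrapolation, as in the generalized jackknife of Gomes, Martins and Neves (2000). The weight $\Lambda$ comes from the classical logarithmic tests for convergence of series.

Write $L=\log n$, $u_j=\log(n/j)$, $T_j=T_{n,j}$ and $\Delta_j=H_j-H_{\lfloor j/2\rfloor}$. With $j<n$, define
$$J=\min\{j\ge L^4:\sqrt j\,|\Delta_j|\ge L^2\},\qquad J'=\min\{j>J:\Lambda(u_j)|\Delta_j|\ge2\Lambda(u_J)|\Delta_J|\},$$
$$\hat\gamma=2H_J-H_{J'}. \tag{6}$$
Set $\hat\gamma=0$ if $J$ or $J'$ does not exist.

The sampling error is controlled on a single event. Let $\Omega_n$ be the event that $\max_{i\le n}E_i\le5L$ and that, for all $L^4/3\le j<n$,
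$$|T_j-u_j|\le\frac L{\sqrt j},\qquad|H_j-\mu(T_j)|\le\frac L{\sqrt j},\qquad|H^{(2)}_j-\sigma^2(T_j)-\mu(T_j)^2|\le L^{-1/2}.$$

**Lemma 3** $\mathrm P(\Omega_n^c)=O(n^{-3})$.

A limit is said to hold *on $\Omega_n$* if it holds along every sequence of outcomes $\omega_n\in\Omega_n$, that is, uniformly over $\Omega_n$.

**Lemma 4** *Let $F$ be tame of finite depth. On $\Omega_n$, the indices $J$ and $J'$ exist for large $n$, and*
$$u_J\to\infty,\qquad\sqrt J\,d(u_J)\sim L^2,\qquad\hat\gamma-\gamma=o(B(u_J)).$$

### 2.3 Optimal Choice of the Threshold

The function $e^{-u}D(u)$ eventually decreases strictly to zero. For large $N$ we can therefore define $t_N\to\infty$ and $\kappa_N$ by
$$\kappa_N=Ne^{-t_N}=\gamma^2/D(t_N). \tag{7}$$
This is the first order condition for minimizing $\gamma^2/m+B(\log(N/m))^2$. By (H3), $\kappa_N/t_N\to\infty$. Together with $\log N=t_N+\log\kappa_N$ and Lemma 2(i), this gives
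$$\frac{\kappa_N}{\log N}\to\infty,\qquad\kappa_NB(t_N)^2=\frac{\gamma^2B(t_N)}{2|B'(t_N)|}\le C(\log N)^2. \tag{8}$$

**Theorem 1** *Let $F$ be tame. There is a $\delta_0>0$ such that, for every fixed $\delta\in(0,\delta_0]$, any minimizer $\bar m_N$ of $\mathrm{MSE}_N(m)$ over $1\le m\le\delta N$ satisfies*
$$\bar m_N\sim\kappa_N,\qquad\mathrm{MSE}_N(\bar m_N)\sim\gamma^2/\kappa_N+B(t_N)^2.$$

The restriction to $m\le\delta N$ excludes accidental zeros of the bias in the center of the distribution. Asymptotically the value of $\delta$ is immaterial. For the asymptotic MSE, formulas like (7) go back to Hall (1982) and Dekkers and de Haan (1993).

The case $\rho=0$ is delicate. By (8) the squared bias then dominates the variance at the optimum, so the MSE curve is flat to first order. Knowing the curve up to a factor $1+o(1)$ does not locate its minimum. The next lemma identifies errors that leave the location intact. In particular, a constant error $o(B(t_N))$ in the benchmark is harmless, even if it far exceeds the standard deviation.

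Fix $u_0>1$ so large that on $[u_0-1,\infty)$ the eventual properties in Lemma 2(i) hold, and $\varsigma$ times the ratio in (5) lies in $[\frac12,2]$ for $1\le v\le2$. By adding increments, the same bounds hold for all $v\ge1$. Letting $v\to\infty$ gives $B/2\le\varsigma b\le2B$ there. Put $\delta_0=e^{-u_0-1}$.

**Lemma 5** *Let $F$ be tame and $0<\delta\le\delta_0$. Let $N\to\infty$ along a sequence, and write $t=t_N$, $\kappa=\kappa_N$. Consider a corresponding sequence of functions*
$$Q(m)=V(m)/m+\mathrm E\,g(T_{N,m})^2,\qquad1\le m\le\delta N. \tag{9}$$
*Suppose that the functions $V$ and $g$ are uniformly bounded, and that $V(m)\to\gamma^2$ uniformly in $m\le M\kappa$ for every $M$. Suppose also that $g(u)=b(u+\xi(u))+\zeta+r(u)$ for $u\ge u_0$, where $\zeta$ does not depend on $u$ and*
$$\sup_u|\xi(u)|\to0,\qquad\zeta=o\big(B(t)+\kappa^{-1/2}\big),\qquad\sup_u|r(u)|\sqrt{Ne^{-u}}\,\log N\to0. \tag{10}$$
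*Then eventually there is a first $K\le\delta N$ with $KQ(K)>(\log N)^3$. If $K\le K'\le\delta N$ and $m^*$ minimizes $Q$ over $1\le m\le K'$, then $m^*\sim\kappa$ and $Q(m^*)\sim\gamma^2/\kappa+B(t)^2$.*

### 2.4 Estimation of the Threshold

Draw a resample of size $N$ with replacement from $X_1,\dots,X_n$, and let $H^*_m$ be its Hill estimator. Put
$$Q^*_N(m)=\mathrm E^*(H^*_m-\hat\gamma)^2,\qquad1\le m<N. \tag{11}$$
As in Theorem 7 of Danielsson and de Vries, the number of resamples has been sent to infinity, so $\mathrm E^*$ is the bootstrap expectation. Let $K_N$ be the first $m$ with $mQ^*_N(m)>(\log N)^3$, or $N-1$ if there is none. Let $\hat m(N)$ be the smallest minimizer of $Q^*_N$ over $1\le m\le K_N$.

**Theorem 2** *Let $F$ be tame of finite depth. Let $N=N_n\to\infty$ with $N\le n/(\log n)^8$. Then $\hat m(N)/\bar m_N\to1$ on $\Omega_n$, and hence almost surely.*

**Proof.** We work on $\Omega_n$ and show that $Q^*_N$ has the form (9)–(10).

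A bootstrap observation can be written as $\exp h_n(E)$, with $E$ standard exponential and $h_n(u)=\log X_{(\lceil ne^{-u}\rceil)}$. Define $\mu_n$ and $\sigma_n^2$ from $h_n$ as $\mu$ and $\sigma^2$ were defined from $h$. Let $T=T_{N,m}$ be independent of the data. The argument for (3) gives
$$Q^*_N(m)=\frac1m\,\mathrm E^*\sigma_n^2(T)+\mathrm E^*(\mu_n(T)-\hat\gamma)^2.$$

Put $v_n=\log(n/L^4)$. For $0<u\le v_n$ let $y=ne^{-u}$ and $j=\lceil y\rceil-1$. The variable $h_n(u+E)-h_n(u)$ equals $\log(X_{(i)}/X_{(j+1)})$ with probability $1/y$ for each $i\le j$, and is zero otherwise. Its first two moments are therefore $(j/y)H_j$ and $(j/y)H_j^{(2)}$. Put $\xi(u)=T_j-u$. By the definition of $\Omega_n$, uniformly in $u\le v_n$,
$$\xi(u)=O(1/L),\qquad\sigma_n^2(u)=\sigma^2(u+\xi(u))+o(1),$$
$$r(u):=\mu_n(u)-\mu(u+\xi(u))=O(L/\sqrt y).$$
For $u>v_n$ set $\xi=r=0$. Let $\zeta=\gamma-\hat\gamma$ and $g(u)=b(u+\xi(u))+\zeta+r(u)$. Then $g$ is uniformly bounded and equals $\mu_n-\hat\gamma$ on $(0,v_n]$.

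Define $V$ by (9) with $Q=Q_N^*$. On $\Omega_n$ we have $0\le h_n\le CL$. Moreover
$$\mathrm P^*\{T>v_n\}\le\frac{(NL^4/n)^{m+1}}{(m+1)!}\le\frac1{mL^4}.$$
Hence the event $\{T>v_n\}$ contributes $O(L^{-2})$ to $V(m)$. It follows that $V(m)=\mathrm E^*\sigma^2(T+\xi(T))+o(1)$ uniformly in $m$. So $V$ is bounded. It tends to $\gamma^2$ uniformly in $m\le M\kappa_N$, because $\kappa_N/N\to0$.

It remains to check (10). The condition on $\xi$ is clear, and
$$|r(u)|\sqrt{Ne^{-u}}\,\log N\le CL^2\sqrt{N/n}\le CL^{-2}.$$
By Lemma 4, $\zeta=o(B(u_J))$. If $u_J\ge t_N$, then $B(u_J)\le B(t_N)$. If $u_J<t_N$, then $J>\kappa_Nn/N\ge\kappa_NL^8$, and Lemmas 2 and 4 give
$$B(u_J)\le CL^2d(u_J)\le CL^4J^{-1/2}\le C\kappa_N^{-1/2}.$$
Thus (10) holds. Lemma 5 and Theorem 1 yield $\hat m(N)\sim\kappa_N\sim\bar m_N$ on $\Omega_n$. Almost sure convergence follows from Lemma 3 and the Borel–Cantelli lemma. ∎

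To reach the full sample we use the device of Danielsson and de Vries. Take two sizes $n_1$ and $n_2=\lfloor n_1^2/n\rfloor$, and put
$$\hat m_n=\min\left\{\left\lceil\hat m(n_1)^2/\hat m(n_2)\right\rceil,\ n-1\right\}. \tag{12}$$
This extrapolates $\log\kappa_N$ linearly in $\log N$. Under (1) the relation is exactly linear. For a general tame tail it is not, but its curvature is $o(1/\log N)$. This suffices if $n_1$ is not too far below $n$, and leads to the main result.

**Theorem 3** *Let $F$ be tame of finite depth, with any $\rho\in[-\infty,0]$. Suppose that $n/n_1\ge(\log n)^8$ for large $n$ and $\log(n/n_1)=O(\sqrt{\log n})$. For instance, take $n_1=\lfloor n\exp(-\sqrt{\log n})\rfloor$. Then there are numbers $\eta_n\to0$ such that*
$$\mathrm P\{|\hat m_n/\bar m_n-1|>\eta_n\}=O(n^{-3}).$$
*Moreover, with $\bar s_n=F^{\leftarrow}(1-\bar m_n/n)$ the optimal threshold,*
$$\hat m_n/\bar m_n\to1\quad\text{and}\quad X_{(\hat m_n+1)}/\bar s_n\to1\qquad\text{almost surely.}$$
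*Under model (1), the condition on $\log(n/n_1)$ can be replaced by $n_1^2/n\to\infty$.*

**Proof.** By (7), $t_N=\psi(\log N)$, where $\psi$ is the inverse of $u\mapsto u-\log D(u)+2\log\gamma$. The latter function is hardian, and its derivative is eventually at least one. So $\psi$ is hardian by (H2), and $0<\psi'\le1$. Applying (H3) to $\psi'$ gives $s\psi''(s)\to0$.

Put $\lambda=\log(n/n_1)$. For some $s\in[L-2\lambda,L]$,
$$\log\frac{\kappa_{n_1}^2}{\kappa_{n_2}\kappa_n}=\psi(L)-2\psi(L-\lambda)+\psi(L-2\lambda)+o(1)=\lambda^2\psi''(s)+o(1)\to0.$$
Under (1) we can take $B(u)=ce^{\rho u}$, and then $\psi''=0$.

Theorem 2 applied to $n_1$ and $n_2$ now gives $\hat m_n\sim\kappa_n\sim\bar m_n$ on $\Omega_n$. By Lemma 3 this proves both claims about $\hat m_n$.

For the threshold, fix $\eta\in(0,1)$ and apply (4) at $m=\lceil\kappa_ne^{\pm\eta}\rceil$. The bounds are summable in $n$ by (8). Since $T_m$ is monotone in $m$, it follows that $T_{\hat m_n}-t_n\to0$ almost surely. Also $\log(n/\bar m_n)-t_n\to0$. Regular variation and monotonicity of $h$ then give $h(T_{\hat m_n})-h(\log(n/\bar m_n))\to0$. ∎

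The estimated threshold also delivers the optimal risk, measured by the actual second moment.

**Corollary 1** *Assume the conditions of Theorem 3. If $\rho>-\infty$, then*
$$\mathrm E(H_{\hat m_n}-\gamma)^2\big/\mathrm{MSE}_n(\bar m_n)\to1.$$
*If $\rho=-\infty$ and $0<\chi<1$, the same ratio for $H_{\lceil\chi\hat m_n\rceil}$ tends to $1/\chi$.*

**Remark 1** The algorithm has three steps. Compute $\hat\gamma$ from (6), minimize (11) up to $K_N$ for $N=n_1$ and $N=n_2$, and apply (12). It uses no estimate of $\rho$ and makes no distinction between the cases $\rho=0$, $-\infty<\rho<0$ and $\rho=-\infty$.

### 2.5 Limits to Estimation

When $\rho=0$, the optimal threshold depends on the total remaining change of $\mu(u)$, and most of this change may take place beyond the largest observation. Under finite depth the observed part of a tame tail determines this total to first order. Without it, this fails.

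**Theorem 4** *Let $\varepsilon$ be a positive hardian function that tends to zero. Let $\mathcal F(\varepsilon)$ be the class of tame distributions with $b=O(\varepsilon)$. The following are equivalent.*

*(a) $\varepsilon=O(1/\ell_q)$ for some $q$.*

*(b) Some estimator $\tilde m_n$ satisfies $\tilde m_n/\bar m_n\to1$ almost surely for every $F\in\mathcal F(\varepsilon)$.*

*(c) For some possibly randomized estimator $\tilde m_n$, the sequence $\log(\tilde m_n/\bar m_n)$ is bounded in probability for every $F\in\mathcal F(\varepsilon)$ whose tail $1-F$ is itself hardian.*

There exist hardian functions that grow faster than every iterated exponential (Sjödin 1971; Boshernitzan 1986). The reciprocal of the inverse of such a function violates (a). So no estimator finds the order of magnitude of $\bar m_n$ for all tame hardian tails. On the other hand, the single estimator (12) succeeds on every class $\mathcal F(\varepsilon)$ on which any estimator succeeds.

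## 3 Examples

Table 1 lists solutions of (7). All five tails are tame of finite depth, by Lemma 1 and the remark after Definition 1. The estimator (12) is therefore strongly consistent in every row. Only the first row belongs to model (1).

**Table 1: Optimal number of order statistics**

| Distribution | $\rho$ | $\bar m_n\sim$ |
|---|---|---|
| Model (1), e.g. Student-t | $-\beta/\alpha$ | $c\,n^{2\beta/(2\beta+\alpha)}$ |
| $1-F=x^{-\alpha}(1+x^{-\beta}\log x)$ | $-\beta/\alpha$ | $c\,n^{2\beta/(2\beta+\alpha)}(\log n)^{-2\alpha/(2\beta+\alpha)}$ |
| Log gamma, density $\propto x^{-\alpha-1}(\log x)^{\nu-1}$, $\nu\ne1$ | $0$ | $(\log n)^3/[2(\nu-1)^2]$ |
| $1-F=x^{-\alpha+1/\log\log x}$ | $0$ | $\frac12\alpha^2\log n\,(\log\log n)^3$ |
| Pareto$(\alpha)$ times independent lognormal$(0,\tau^2)$ | $-\infty$ | $n\exp(-\alpha\tau\sqrt{\log n})$ |

In the first four rows one can take $B(u)$ equal to $ce^{\rho u}$, $cue^{\rho u}$, $\gamma|\nu-1|/u$ and $\gamma^2/\log u$, respectively. In the last row, with $\Phi$ the standard normal distribution function,
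$$1-F(e^y)=1-\Phi(y/\tau)+e^{-\alpha y+\alpha^2\tau^2/2}\,\Phi(y/\tau-\alpha\tau).$$
This is hardian by (H1), and gives $u-\log D(u)=\gamma^2u^2/\tau^2+O(\log u)$.

The log Pareto law of the introduction is the third row with $\nu=2$, so that $\hat m_n\sim\frac12(\log n)^3$ almost surely.

## 4 Conclusion

The optimal threshold of the Hill estimator can be estimated without a power law for the bias. For i.i.d. data, one subsample bootstrap is strongly consistent for all tame tails of finite depth. Theorem 4 shows that finite depth cannot be replaced by a slower hardian bound.

The results are asymptotic and hold for each fixed $F$. The powers of $\log n$ in the procedure were chosen to keep the proofs short, and they are much too conservative for sample sizes met in practice. No claim is made about finite sample performance. Tails that are exactly Pareto from some point on are excluded, because they have no optimum with $\bar m_n/n\to0$.

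## A Mathematical Derivations

**Proof of Lemma 1.** (i) The uniform bounds for second order regular variation (de Haan and Ferreira 2006, Theorem B.2.18) allow integration of the assumed limit against $e^{-v}dv$. This gives $b(u)\sim A(e^u)/(1-\rho)$, where $|A|$ is regularly varying with index $\rho$. By (H2), $b\sim\varsigma B$ for a positive hardian $B$, and $B(u+v)/B(u)\to e^{\rho v}<1$ locally uniformly in $v>0$. This implies (5). Model (1) is the case in which $A(x)$ is a non-zero multiple of $x^{-\beta/\alpha}$.

(ii) The function $e^h$ is the inverse of $-\log(1-F)$, so $h$ is hardian. Since $h(u)/u\to\gamma$, the function $a=h'-\gamma$ tends to zero. It is not the zero germ, by assumption. Integration by parts gives, for large $u$,
$$b(u)=\int_0^\infty e^{-v}a(u+v)\,dv=e^u\int_u^\infty e^{-s}a(s)\,ds. \tag{13}$$
By (H1), $b$ is hardian and non-zero. Take $B=|b|$.

In both logarithmico-exponential cases the density $f$ is logarithmico-exponential. So is $\omega(x)=xf'(x)/f(x)+\alpha+1$, which tends to zero by l'Hôpital's rule. By (H4), $\omega=O(1/\ell_q)$ for some $q$. At $x=e^{h(u)}$, which eventually exceeds $u$,
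$$h'(u)=\frac{1-F(x)}{xf(x)}=\int_1^\infty y^{-\alpha-1}\exp\Big(\int_1^y\omega(xz)\frac{dz}z\Big)dy=\gamma+O(1/\ell_q(u)).$$
Now use (13). ∎

**Proof of Lemma 2.** (i) Summing the unit increments in (5) from $u$ to infinity gives $b\sim\varsigma B$. The hardian function $B'$ is negative and tends to zero, so eventually it increases and $|B'|\le1$. L'Hôpital's rule gives $B''/B'\to\rho$, whence $D'/D\to2\rho$.

The function $|B'|/B$ is not integrable at infinity, so the limit of $u^2|B'|/B$ is infinite. Finally,
$$d\sim(1-2^\rho)B\quad(\rho<0),\qquad d\sim|B'|\log2\quad(\rho=0),$$
where $2^{-\infty}=0$. Hence $B\le Cu^2d$.

(ii) Put $G=\Lambda B$ if $\rho<0$ and $G=\Lambda|B'|$ if $\rho=0$. Then $\Lambda d\sim cG$, and $G$ is continuous and piecewise differentiable. We show that
$$(\log G)'\sim(\log B)'. \tag{14}$$
Integration of (14) gives $G\to0$ and $\log[G(\tilde u)/G(u)]\sim\log[B(\tilde u)/B(u)]$, which proves the claim.

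Let $\Lambda_p=\ell_0\cdots\ell_{p-1}$, with $\Lambda_0=1$. Where $\ell_i>1$, we have $\ell_i'=1/\Lambda_i$ and $\ell_k>e$ for all $k<i$. Comparison with a geometric series gives
$$0\le\big(\log(\Lambda/\Lambda_p)\big)'=\sum_{i\ge p,\ \ell_i>1}\frac1{\Lambda_{i+1}}\le\frac3{\Lambda_{p+1}}.$$
With $p=0$ this proves (14) for $\rho<0$.

Let $\rho=0$ and $B=O(1/\ell_q)$. Put $y=-\log B$, $p=q+1$ and $R=\ell_p'/y'$. Since $y\ge\ell_p-C$, l'Hôpital's rule shows that $R$ has a finite limit. We have $G=(\Lambda/\Lambda_p)B/R$, so
$$\frac{(\log G)'}{y'}=-1-\frac{R'}{\ell_p'}+O\Big(\frac R{\ell_p}\Big).$$
Here $R/\ell_p\to0$, and hence also $R'/\ell_p'\to0$ by l'Hôpital's rule. This proves (14). ∎

**Proof of Lemma 3.** We have $\mathrm P\{\max E_i>5L\}\le n^{-4}$. By (4), the bound on $T_j$ fails with probability at most $2e^{-L^2/3}$.

Condition on $T_j$ and truncate the $j$ exponential excesses at $5L$. This changes nothing on $\{\max E_i\le5L\}$. By (2), it changes the conditional means of $H_j$ and $H_j^{(2)}$ by $O(n^{-4})$. The truncated summands have bounded variances and are at most $CL$ and $CL^2$, respectively. For $j\ge L^4/3$, Bernstein's inequality bounds the two remaining failure probabilities by $2e^{-cL^2}$ and $2e^{-cL^{3/2}}$. Sum over $j$. ∎

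**Proof of Lemma 4.** Take $\varsigma=1$; otherwise change the signs of $b$, $H_j-\gamma$ and $\Delta_j$. On $\Omega_n$ and for $j\ge L^4$,
$$\Delta_j=b(T_j)-b(T_{\lfloor j/2\rfloor})+O(L/\sqrt j).$$
The two levels lie within $O(L/\sqrt j)$ of $u_j$ and $u_j+\log2$. Apply (5) and $b\sim B$ at these levels, and then use $|B'|\le1$. For any sequence $j\ge L^4$ with $j/n\to0$ this gives
$$H_j-\gamma=(1+o(1))B(u_j)+O(L/\sqrt j),\qquad\Delta_j=(1+o(1))d(u_j)+O(L/\sqrt j). \tag{15}$$
The same argument shows that, for each small fixed $\vartheta>0$,
$$\liminf_n\Delta_{\lfloor\vartheta n\rfloor}>0. \tag{16}$$

By (16), $J$ exists and $J/n\to0$. By (15), $\Delta_{\lceil L^4\rceil}\to0$, so $J>\lceil L^4\rceil$. The defining inequality therefore holds at $J$ and fails at $J-1$. Since $d(u_j)-d(u_{j-1})=O(1/j)$, relation (15) yields $\sqrt J\,d(u_J)\sim L^2$.

By convexity $d$ decreases, and $d\le B$. So for $j\ge J$ with $j/n\to0$ the remainders in (15) are negligible:
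$$H_j-\gamma\sim B(u_j),\qquad\Delta_j\sim d(u_j)\sim d(u_{j-1}).$$
In particular $\Lambda(u_J)|\Delta_J|\to0$ by Lemma 2(ii). By (16), $J'$ exists and $J'/n\to0$.

The inequality defining $J'$ holds at $J'$ and fails at $J'-1\ge J$. Also $\Lambda(u_{J'-1})\sim\Lambda(u_{J'})$. Hence $\Lambda(u_{J'})d(u_{J'})\sim2\Lambda(u_J)d(u_J)$. Lemma 2(ii) gives $B(u_{J'})\sim2B(u_J)$, so that $2H_J-H_{J'}-\gamma=o(B(u_J))$. ∎

**Proof of Lemma 5.** Changing the signs of $g$ and $b$ if necessary, take $\varsigma=1$. Put $g_0=0$ if $\rho<0$, and $g_0=b(t)+\zeta$ if $\rho=0$. Define $x_m=\log(\kappa/m)$ and
$$W(x)=\frac\kappa{\gamma^2}\left[g(t+x)^2-g_0^2\right],$$
$$R(m)=\frac\kappa{\gamma^2}\left[Q(m)-g_0^2\right]=\frac{V(m)}{\gamma^2}e^{x_m}+\mathrm E\,W(T_{N,m}-t).$$
Minimizing $Q$ is the same as minimizing $R$. Let
$$w(x)=-x\quad(\rho=0),\qquad w(x)=\frac{e^{2\rho x}}{2|\rho|}\quad(-\infty<\rho<0),\qquad w(x)=0\quad(\rho=-\infty).$$
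Let $I=\mathbb R$ in the first two cases and $I=(0,\infty)$ in the third.

*Step 1: the integrand.* We show that on $x\ge u_0-t$:

* (W1) $W\to w$ uniformly on compact subsets of $I$.
* (W2) Eventually $W(x)\ge-C-e^x/4$. If $\rho<0$, then $W\ge0$.
* (W3) For every $\Gamma>0$ there is an $M>0$ such that eventually $W(x)\ge\Gamma$ for all $x\le-M$. If $\rho=-\infty$, every $M>0$ will do.

By (10), $\sqrt\kappa\,|r(t+x)|\le o(1)e^{x/2}/\log N$ uniformly in $x$.

Let $\rho<0$. Then $\kappa B(t)^2=O(1)$ by (8), so $\sqrt\kappa\,\zeta\to0$. By (7),
$$\frac\kappa{\gamma^2}B(t+x)^2=\int_x^\infty\frac{D(t+y)}{D(t)}\,dy.$$
Since $D'/D\to2\rho$, this tends to $w(x)$ locally uniformly on $I$. If $\rho=-\infty$ and $x<0$, it tends to infinity. As $b\sim B$, (W1) follows. Claim (W2) is trivial. For $x\le-M$ we have $\sqrt\kappa\,g(t+x)\ge\frac12\sqrt\kappa\,B(t-M/2)-o(1)$, which gives (W3).

Let $\rho=0$ and put $f=|B'(t)|$. Then $\kappa B(t)^2\to\infty$, so $g_0\sim B(t)$. Write $g(t+x)=g_0+fz(x)$. Since $\gamma^2/\kappa=2B(t)f$,
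$$W(x)=\frac{g_0}{B(t)}z(x)+\frac f{2B(t)}z(x)^2. \tag{17}$$
By Lemma 2(i), $\kappa^{-1/2}/f=\gamma^{-1}(2B(t)/f)^{1/2}\le C\log N$. Hence, uniformly in $x$,
$$z(x)=\frac{b(t+x+\xi(t+x))-b(t)}f+o(1)e^{x/2}.$$
For $|y|\le M$, write $b(t+y)-b(t)$ as the difference of two increments that end at $t+M+1$. Then (5) and $B''/B'\to0$ show that $[b(t+y)-b(t)]/f\to-y$ uniformly. So $z(x)\to-x$ locally uniformly. Since $f/B(t)\to0$, (17) gives (W1).

The choice of $u_0$ and the convexity of $B$ give
$$z(x)\ge-2(x+1)-o(1)e^{x/2}\quad(x\ge2),\qquad z(x)\ge\tfrac12(|x|-1)-o(1)\quad(x\le-2).$$
The last term of (17) is non-negative, so (W2) and (W3) follow.

*Step 2: the expectation.* Everywhere $|W|\le C\kappa$, so events of probability $o(1/\kappa)$ can be ignored. One such event is $\{T_{N,m}<u_0\}$, uniformly in $m\le\delta N$, by (4) at $\lfloor\delta N\rfloor$ and monotonicity in $m$. Another is $\{|T_{N,m}-t-x_m|>\eta\}$, uniformly in $m\ge c\kappa$, for any fixed $c,\eta>0$. Also $\mathrm E\,e^{T_{N,m}-t}=e^{x_m}$. Step 1 therefore gives:

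* (R1) $R(m)=e^{x_m}+w(x_m)+o(1)$ uniformly for $x_m$ in compact subsets of $I$.
* (R2) For $x_m\ge0$, eventually $R(m)\ge e^{x_m}/2-C$. If $\rho<0$, then $R(m)\ge(1-o(1))e^{x_m}$ uniformly for $x_m\ge-1$.
* (R3) For every $\Gamma>0$ there is an $M>0$ such that eventually $R(m)\ge\Gamma$ whenever $x_m\le-M$. If $\rho=-\infty$, every $M>0$ will do.

For finite $\rho$, the derivative of $e^x+w(x)$ is $e^x-e^{2\rho x}$, which has the sign of $x$. So in all three cases, for every $\eta>0$,
$$\liminf\ \min_{m\le\delta N,\ |x_m|\ge\eta}R(m)>1+w(0). \tag{18}$$
Let $m^\circ=\lceil\kappa e^{-\eta'}\rceil$ with $\eta'>0$. By (R1), $R(m^\circ)\to e^{\eta'}+w(\eta')$. For small $\eta'$ this limit lies below the left side of (18).

*Step 3: the range.* For $m\le m^\circ$ we have $T_{N,m}\ge t+\eta'/2$ with probability $1-o(1/\kappa)$. On that event $|g(T_{N,m})|\le2B(t)+|\zeta|+|r(T_{N,m})|$. By (4), (8) and (10),
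$$mQ(m)\le C(1+\kappa B(t)^2)\le C(\log N)^2.$$
For $m=\lfloor\delta N\rfloor$, the level $T_{N,m}$ tends to $\log(1/\delta)\ge u_0+1$ in probability. Near that point $g$ is bounded away from zero, so $mQ(m)\ge cN$. Hence $m^\circ<K\le\delta N$ eventually.

It follows that $R(m^*)\le R(m^\circ)$, and (18) forces $|x_{m^*}|<\eta$ eventually. Thus $m^*\sim\kappa$. Letting $\eta'\to0$, and using (R1) or (R2) for the lower bound, we get $R(m^*)\to1+w(0)$. By (8) this says that $Q(m^*)\sim\gamma^2/\kappa+B(t)^2$. ∎

**Proof of Theorem 1.** Apply Lemma 5 to (3), with $g=b$, $V(m)=\mathrm E\,\sigma^2(T_{N,m})$ and $K'=\lfloor\delta N\rfloor$. ∎

**Proof of Corollary 1.** Put $\chi=1$ if $\rho>-\infty$, and write $t=t_n$, $\kappa=\kappa_n$. By the proof of Theorem 3 there are non-random integers $m_\pm\sim\chi\kappa$ with $m_-\le\lceil\chi\hat m_n\rceil\le m_+$ on $\Omega_n$. Let $m'$ be the point of $[m_-,m_+]$ nearest to $\lceil\chi\hat m_n\rceil$.

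By (2), every $H_m$ lies between zero and $C(1+\max E_i)$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathrm E(H_{\lceil\chi\hat m_n\rceil}-H_{m'})^2=O(L^2n^{-3/2})=o(1/\kappa).$$
So it suffices to study $H_{m'}$.

Put $Z_m=m(H_m-\mu(T_m))$. Let $\mathcal G_m$ be generated by the exponential order statistics of rank $m+1,\dots,n$. Then $\mathrm E[Z_m\mid\mathcal G_m]=0$ and $\mathrm EZ_m^2=m\,\mathrm E\sigma^2(T_m)$. For $m\le m_+$, the $m$ largest observations cancel in $Z_{m_+}-Z_m$. This difference is thus $\mathcal G_m$-measurable, and equals $\mathrm E[Z_{m_+}\mid\mathcal G_m]$. Doob's inequality gives
$$\mathrm E\max_{m_-\le m\le m_+}(Z_{m_+}-Z_m)^2\le4\big(\mathrm EZ_{m_+}^2-\mathrm EZ_{m_-}^2\big)=o(\kappa).$$

By (4) at $m_\pm$, for each $\eta>0$ we have $|T_{m'}-t+\log\chi|\le\eta$ with probability $1-o(1/\kappa)$. For finite $\rho$, on this event $b(T_{m'})/(\varsigma B(t))$ lies within a factor $e^{|\rho|\eta}+o(1)$ of one. For $\rho=-\infty$ and $\eta<-\log\chi$, on this event $|b(T_{m'})|\le2B(t)=o(\kappa^{-1/2})$. Since $b$ is bounded, in both cases
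$$H_{m'}-\gamma=\frac{Z_{m'}}{m'}+b(T_{m'})=\frac{Z_{m_+}}{m_+}+\varsigma B(t)+o\big(\kappa^{-1/2}+B(t)\big)$$
in mean square norm. Hence $\mathrm E(H_{m'}-\gamma)^2\sim\gamma^2/(\chi\kappa)+B(t)^2$. Compare this with Theorem 1. ∎

The proof of Theorem 4 rests on the fact that a very slowly decaying hardian function can be deformed rather freely and remain hardian. The argument through iterated logarithmic derivatives follows Sjödin (1971) and Aschenbrenner, van den Dries and van der Hoeven (2024, Section 5). Call a germ *moderate* if it has derivatives of all orders, and it and each derivative are bounded by some power of the argument.

**Lemma 6** *Let $x(u)\to\infty$ be hardian, with $x(u)\le\ell_q(u)$ eventually for every $q$. Let $\theta$ be smooth on $[0,\infty)$ and moderate, with $1\le\theta(s)\le1+s$. Put $S(x)=\int_x^\infty\theta(s)e^{-2s}ds$. Then $a(u)=S(x(u))$ is hardian, and $a'/a\to0$.*

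**Proof.** Let $u=y_0(x)$ be the inverse function. It is hardian by (H2), and eventually exceeds every iterated exponential. Put $y_{i+1}=y_i'/y_i$.

By induction, each $y_i$ eventually exceeds every iterated exponential. Indeed, if $y_{i+1}$ did not, it would eventually lie below one of them, and integration would give such a bound for $y_i$. Applying (H3) to $y_i^{-1/k}$ shows that $y_{i+1}^k=o(y_i)$ for every $k$.

Call a positive germ a *unit* if it and its reciprocal are moderate. Products of units are units, and a moderate germ that is bounded below by a power of $x$ is a unit. Put $z=-\log S(x)$, so that $z\sim2x$. Then $\partial=d/dz$ equals $p\,d/dx$, where
$$p(x)=\frac1{\theta(x)}\int_0^\infty\theta(x+s)e^{-2s}ds$$
is a unit.

Define $Y_0=y_0$ and $Y_{i+1}=\partial Y_i/Y_i$. We claim that $Y_i=p_iy_i$ with $p_i$ a unit. This holds with $p_0=1$, and
$$p_{i+1}=p\left(1+\frac{p_i'}{p_i\,y_{i+1}}\right).$$
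All derivatives of $1/y_{i+1}$ tend to zero by (H3). So the bracket is moderate and tends to one, which proves the claim.

In the list $Y_0,Y_1,\dots,Y_k,z$, every member therefore tends to infinity and dominates all powers of the later members. A non-zero real polynomial in these germs is asymptotic to its lexicographically leading term, and so is eventually non-zero. The quotients of such polynomials, over all $k$, form a field of germs.

This field is closed under $\partial$, since $\partial z=1$ and $\partial Y_i=Y_iY_{i+1}$. It is then closed under $d/du=(Y_0Y_1)^{-1}\partial$. As a field of functions of $u$, it is a Hardy field that contains $-\log a$. So $a$ is hardian by (H1), and $a'/a=-1/(Y_0Y_1)\to0$. ∎

**Proof of Theorem 4.** Theorem 3 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (c) holds and (a) fails. We derive a contradiction by the usual diagonal argument, changing the tail repeatedly beyond the range of the sample.

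*Step 1: a family of tails.* Since (a) fails, $\varepsilon\ell_q\to\infty$ for every $q$. So $x(u)=-\log\varepsilon(u)$ satisfies the assumption of Lemma 6. Also $ux'(u)\to0$, by l'Hôpital's rule. Choose $\underline u>0$ such that $x$ is positive, increasing and continuously differentiable on $[\underline u,\infty)$.

For $\theta$ as in Lemma 6, define $F_\theta$ through $h(0)=0$ and
$$h'(u)=2\quad(u\le\underline u),\qquad h'(u)=2-\int_{x(\underline u)}^{x(u)}\theta(s)e^{-2s}ds\quad(u>\underline u).$$
The integral is at most $3/4$. So $h'=\gamma_\theta+a$ beyond $\underline u$, with $\gamma_\theta\in[1,2]$ and $a=S\circ x$. By Lemma 6, (H1) and (H2), the tail $1-F_\theta$ is hardian.

Since $a''/a'\to0$ and $|a'|$ eventually decreases, (13) gives $b'\sim a'$ by dominated convergence. Thus $F_\theta$ is tame with $B=a$ and $\rho=0$. In particular $\log D(u)=o(u)$, so $t_n\sim\log n$. As $a=O(xe^{-2x})=O(\varepsilon)$, statement (c) applies to $F_\theta$.

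*Step 2: the construction.* Fix a smooth $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$ and $c_0=\int\varphi(s)e^{-2s}ds>0$. Put $s_0=0$. We choose heights $\lambda_j$ and locations $s_j\ge\max(\lambda_j,s_{j-1}+1)$ inductively, and set
$$\theta_j(s)=1+\sum_{1\le i<j}\lambda_i\varphi(s-s_i),\qquad j=1,2,\dots,\infty.$$
Each $\theta_j$, including $\theta_\infty$, meets the conditions of Lemma 6. Quantities that belong to $F_{\theta_j}$ carry the index $j$.

Given $\theta_j$, statement (c) and Theorem 1 provide an $M_j\ge1$ such that, for all large $n$,
$$\mathrm P_j\{\tilde m_n\ge\kappa^{(j)}_n/M_j\}\ge3/4. \tag{19}$$
Put $\lambda_j=jM_j$. For a sample size $n=n_j\ge j$ still to be chosen, put
$$s_j=x(2\log n),\qquad v_j=t^{(j)}_n+\log(c_0\lambda_j/8).$$
As $n\to\infty$ we have $v_j\sim\log n$, and hence $s_j-x(v_j)\to0$. Also $D_j(v_j)/D_j(t_n^{(j)})\to1$. So we can fix $n_j$ so large that (19) holds, $s_j\ge\lambda_j$, and
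$$j+\underline u\le v_j\le2\log n_j,\qquad x(v_j)\ge s_{j-1}+1,$$
$$e^{-2x(v_j)}\le2e^{-2s_j},\qquad D_j(v_j)\ge\tfrac12D_j\big(t^{(j)}_{n_j}\big).$$

*Step 3: the contradiction.* The functions $\theta_j$ and $\theta_\infty$ agree on $[0,s_j]$. Hence $a_\infty'(v_j)=a_j'(v_j)$. On the other hand,
$$a_j(v_j)=\tfrac12e^{-2x(v_j)}\le e^{-2s_j},\qquad a_\infty(v_j)\ge c_0\lambda_je^{-2s_j}.$$
Therefore $D_\infty(v_j)\ge c_0\lambda_jD_j(v_j)$, and by (7)
$$n_je^{-v_j}D_\infty(v_j)\ge4\gamma_j^2\ge\gamma_\infty^2.$$
The function $e^{-u}D_\infty(u)$ eventually decreases, and $v_j\to\infty$. So $t^{(\infty)}_{n_j}\ge v_j$ for large $j$. This means that
$$\kappa^{(\infty)}_{n_j}\le\frac{8}{c_0j}\cdot\frac{\kappa^{(j)}_{n_j}}{M_j}.$$

Finally, $h_j=h_\infty$ on $[0,2\log n_j]$. Samples of size $n_j$ from the two distributions, built from the same exponentials, thus coincide with probability at least $1-1/n_j$. By (19), for all large $j$,
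$$\mathrm P_\infty\left\{\tilde m_{n_j}\big/\kappa^{(\infty)}_{n_j}\ge c_0j/8\right\}\ge3/4-1/n_j.$$
In view of Theorem 1, this contradicts (c) for $F_{\theta_\infty}$. ∎
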